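# One-Round Straggler-Resilient Linear Solvers with Fewer Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many workers are needed to solve a linear system in one round of communication, when each worker stores a fraction $\mu$ of the matrix and any $K$ replies must suffice. For $n$ iterations, the PolyLin algorithm of Haddadpour et al. uses $K\ge (n/\mu)^{n/2}$, which is superpolynomial in the inverse error $1/\epsilon$. We give an explicit code that divides its storage by a factor of order $n$, with no larger threshold and the same order of computation and communication. For sufficiently large matrices, a second code attains $K=O(n^2\log n)\,\mu^{-(n+1)/2}$. For fixed $\mu$ and positive definite systems of fixed condition number $\kappa$, this gives $K\le\epsilon^{-\gamma}\,\mathrm{polylog}(1/\epsilon)$, where $\gamma=\log(1/\mu)\big/\big(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. This exponent is optimal among schemes with linear encoding and decoding whose worker contributions stay bounded as the dimension grows.

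## 1 Introduction

Many linear solvers, including the Jacobi method and PageRank, repeat the step $x\leftarrow Ax+Qy$. If $A$ is spread over a cluster, each step normally costs a round of communication, and each round waits for the slowest machine.

Haddadpour, Yang, Chaudhari, Cadambe and Grover [1] showed that coding removes both obstacles. Their algorithm, PolyLin, computes the $n$-th iterate of an $N$-dimensional system in one round. It needs any $2m^{n/2}-1$ workers, each storing $(n+1)N^2/m$ numbers. Saving storage therefore requires $m>n$. Since error $\epsilon$ takes $n=\Theta(\log(1/\epsilon))$ iterations, the number of workers is $(1/\epsilon)^{\Omega(\log\log(1/\epsilon))}$. We show that polynomially many suffice when the storage fraction and the convergence rate are fixed.

### Summary of Contributions

Section 4.2 presents *MaskLin*. With a threshold no larger than PolyLin's, it returns the same iterate while storing $O(N^2/m)$ numbers per worker instead of $(n+1)N^2/m$. Computation and communication keep their order, and odd $n$ is allowed.

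A constant factor in storage changes the exponent of $1/\epsilon$. Section 4.3 therefore presents *CoverLin*, which removes the remaining constant. For large $N$, it has threshold $O(n^2\log n)\,\mu^{-(n+1)/2}$ at storage fraction $\mu$, and each worker performs at most $2(n+1)\mu N^2$ operations. It evaluates arbitrary matrix polynomials, so it supports Chebyshev acceleration.

Section 5 proves a converse for linear encoding and decoding. Workers may compute arbitrary measurable functions and send replies of any length, provided that their contributions to the output are bounded independently of $N$. In this model we determine the optimal threshold for error $\epsilon$ up to a polylogarithmic factor (Theorem 4). The result covers positive definite systems and a class of nonsymmetric ones.

All results assume exact real arithmetic. PolyLin has better constants for small $n$, and the dimension required by CoverLin is very large. We do not know whether the converse holds without boundedness.

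### Related Works

**1) Coded matrix products:** PolyLin builds on the multi-matrix codes of Dutta et al. [2]. Fan et al. [3] treat general partitions, and Gómez-Vilardebò [4] gives multivariate codes. These codes keep separate coded blocks for each factor, so the factor $n$ in storage remains when they are applied to $A^n$. Our codes reuse the same stored data throughout. They tolerate stragglers through Lagrange coded computing [5]. Like these works, we encode linearly. This excludes inverting $I-A$ offline and coding the result as in [6].

**2) Task allocation and one-shot estimation:** Maheri, Namboodiri and Elia [7] distribute subfunctions of several files among workers, with storage within a factor $4e$ of a counting bound. Our uncoded layer solves a similar covering problem. We additionally need the sharp constant, a cheap way to evaluate the assigned terms, and a converse for coded storage and approximate outputs. Averaging independent sketches [8, 9] gives one-round methods for tall least squares problems, whereas our systems are square.

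**3) Algebraic complexity:** CoverLin uses Brockett and Dobkin's theorem that thin matrix products need only $(1+o(1))M^2$ multiplications [10]. The converse starts from Nisan and Wigderson's idea of separating the odd and even factors of a matrix product [11]. Here all factors are the same matrix, and the output is approximate. We handle both points with a Gaussian expansion. Its link to Chebyshev polynomials is familiar from free probability [12].

## 2 Background

**Preliminaries:** For $A,Q\in\mathbb R^{N\times N}$, the iteration $x^{(t+1)}=Ax^{(t)}+Qy$ gives
$$x^{(n)}=A^nx^{(0)}+\sum_{t<n}A^tQy .$$
When it converges for all inputs, its limit is $x^*=(I-A)^{-1}Qy$.

Our codes are exact for all matrices. To discuss error, fix $0<\rho<1$ and one of the following two classes. Here $U_t$ is the Chebyshev polynomial of the second kind.

| | General class | Symmetric class |
|---|---|---|
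| Ambient space $\mathcal H$ | all $N\times N$ matrices | symmetric matrices |
| Condition on $A\in\mathcal H$ | $\Vert A^t\Vert\le(t+1)\rho^t$ for all $t$ | $\Vert A\Vert\le\rho$ |
| Rate $\tau$ | $\rho$ | $\rho/(1+\sqrt{1-\rho^2})$ |
| Constants $(\nu,c)$ | $(1,1)$ | $(2,1+\tau^2)$ |
| Monic polynomials $w_t(z)$ | $z^t$ | $U_t(z/2)$ |

Up to scaling, the matrices $I-A$ of the symmetric class are the positive definite matrices of condition number at most $\kappa=(1+\rho)/(1-\rho)$. For this class, $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Bound on error:** The following standard estimate is proved in Appendix A.

**Lemma 1.** *Let $q_n(z)=c\sum_{t<n}\tau^tw_t(\nu z/\rho)$. For $n\ge0$ and $A$ in the class,*
$$\|(I-A)^{-1}-q_n(A)\|\le\eta_n:=\frac{2(n+1)\tau^n}{(1-\tau)^2}.$$

**Notation:** We write $[b]=\{1,\dots,b\}$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The coefficient of $z^t$ in a polynomial $p$ is $p[t]$.

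## 3 Setup and the PolyLin Benchmark

**Setup:** There are a master and $P$ workers. A *one-round code* with *storage fraction* $\mu\in(0,1)$ and *threshold* $K\le P$ operates as follows.

1. Offline, each worker stores the values of at most $\mu\dim\mathcal H$ fixed linear forms in $A\in\mathcal H$, and of at most $\mu N^2$ fixed linear forms in $Q$.
2. Online, each worker receives $x^{(0)}$ and $y$. It replies with a measurable function of these vectors and its stored data.
3. Given the replies of any set $J$ of $K$ workers, the master applies a linear map that depends only on $J$.

The output is thus a sum $\sum_{j\in J}z_{J,j}$, where the *contribution* $z_{J,j}$ depends only on what worker $j$ knows.

The code is an *$\epsilon$-solver* if its output is within $\epsilon$ of $x^*$ whenever $A$ is in the class, $\|Q\|,\|y\|\le1$ and $x^{(0)}=0$.

A *family* consists of codes for infinitely many $N$, with the same $P,K,\mu$. It is *bounded* if there is a constant $B$, independent of $N$, such that $\|z_{J,j}\|\le B$ whenever $A$ is in the class and $\|Q\|,\|x^{(0)}\|,\|y\|\le1$. The constant may depend arbitrarily on every other parameter, including $\epsilon$.

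A scheme is bounded if it cuts its inputs into a fixed number of blocks and combines their products with fixed scalars. This covers PolyLin and both of our codes, however ill-conditioned the interpolation points are.

**PolyLin:** For even $n$, each worker in [1] stores $n$ coded pieces of $A$ and one of $Q$, each with $N^2/m$ entries. It performs $O(nN^2/m)$ operations and communicates $O(N)$ numbers. Storage fraction $\mu$ means $m\ge n/\mu$, so its threshold satisfies $2m^{n/2}-1\ge(n/\mu)^{n/2}$.

## 4 Two New Distributed Linear Inverse Solvers

Both solvers express the answer through one polynomial map evaluated on $K_0$ small inputs. They then code across these inputs.

### 4.1 Properties of polynomials, coverings and thin products

Let $\lambda_1,\dots,\lambda_{K_0}$ be the Lagrange basis polynomials for the nodes $1,\dots,K_0$. Give the workers distinct real points $\xi_1,\dots,\xi_P$.

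**Lemma 2** (Lagrange coding [5]). *Let $g$ be a polynomial map of degree at most $d$, and let $Z(\xi)=\sum_i\lambda_i(\xi)Z_i$. Each $g(Z_i)$ is a linear combination of any $d(K_0-1)+1$ of the values $g(Z(\xi_j))$, with scalar coefficients depending only on the points.*

*Proof.* The polynomial $g(Z(\xi))$ has degree at most $d(K_0-1)$ and equals $g(Z_i)$ at $\xi=i$. ∎

The next identity is a form of inclusion–exclusion, known in numerical analysis as the anchored decomposition [13].

**Lemma 3.** *For $k\le b$ there are weights $\omega_S$, indexed by the sets $S\subseteq[b]$ with $|S|\le k$, such that every polynomial $F$ of degree at most $k$ on $\mathbb R^b$ satisfies*
$$F(\mathbf 1_{[b]})=\sum_S\omega_SF(\mathbf 1_S).$$

*Proof.* Define $\omega_T=1-\sum_{S\supsetneq T,\,|S|\le k}\omega_S$ by downward induction on $|T|$. Then $\sum_{S\supseteq T}\omega_S=1$. This is the assertion for any monomial whose set of variables is $T$. ∎

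CoverLin needs two more facts. Appendix B proves the first by the random covering argument of [14]. Appendix C proves the second, which is the theorem of [10] in the form we need.

**Lemma 4.** *Let $k\ge2$, $a=k^2$ and $b=\lfloor a/\sqrt\mu\rfloor+1$. There are $K_0\le8(1+k\ln k)\mu^{-k/2}$ subsets of $[b]$, each of size $a$, such that every subset of size at most $k$ lies in one of them.*

**Lemma 5.** *For every $W\ge1$ and $\delta>0$ there is an integer $M$ with the following property. If $M$ divides $N'$, then $N'\times N'$ matrices $C$ have a linear encoding of length at most $(1+\delta)N'^2$, computable in $O(N'^2)$ operations. From it, the products of $C$ with any $W$ vectors can be computed together in $2(1+\delta)N'^2+O(N')$ operations. For symmetric $C$, length $(1+\delta)N'^2/2+O(N')$ suffices. The implied constants depend on $W$ and $\delta$.*

### 4.2 MaskLin: one set of coded matrices for all iterations

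Let $k=\lceil n/2\rceil$, and split the coordinates into $b\ge k$ equal blocks. For an $N\times N$ matrix $D$, define $g(D)$ as follows. Start from $u=x^{(0)}$ and repeat
$$u\leftarrow AD(Au+Qy)+DQy\tag{1}$$
$\lfloor n/2\rfloor$ times. If $n$ is odd, finish with $u\leftarrow D(Au+Qy)$. The result $g(D)$ has degree at most $k$ in $D$, and $g(I)=x^{(n)}$.

List the subsets of $[b]$ of size at most $k$ as $S_1,\dots,S_{K_0}$, so that $K_0\le(eb/k)^k$. Let $E_i\in\mathbb R^{N\times kN/b}$ consist of the columns of $I$ in the blocks of $S_i$, padded with zero columns.

> **Algorithm 1: MaskLin**
>
> 1. **Offline.** With $E=\sum_i\lambda_i(\xi_j)E_i$, worker $j$ stores $AE$, $E^TA$ and $E^TQ$.
> 2. **Online.** The worker sets $u=x^{(0)}$, $v=(E^TQ)y$ and $v'=Ev$.
> 3. It repeats $u\leftarrow(AE)\big((E^TA)u+v\big)+v'$ a total of $\lfloor n/2\rfloor$ times.
> 4. If $n$ is odd, it sets $u\leftarrow E\big((E^TA)u+v\big)$. It returns $u$.
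> 5. **Post-processing.** From any $K=2k(K_0-1)+1$ replies, the master interpolates and outputs $\sum_i\omega_{S_i}\,g(E_iE_i^T)$.

**Theorem 1.** *Let $n\ge1$ and $k=\lceil n/2\rceil$, and let $b\ge k$ divide $N$. For all inputs and every $P\ge K$, MaskLin outputs $x^{(n)}$ from any*
$$K\le2k(eb/k)^k-1$$
*workers. Each worker stores $3kN^2/b$ coded entries, performs $O(nkN^2/b)$ operations, and communicates $O(N)$ numbers.*

*In particular, for even $n$, $m\ge4$ and $b=\lfloor km/4\rfloor$, the threshold is at most $2m^{n/2}-1$, the storage is at most $24N^2/m$, and the computation is $O(nN^2/m)$.*

*Proof.* The reply is $g(EE^T)$, which has degree at most $2k$ in $E$. By Lemma 2, the master obtains every $g(E_iE_i^T)$. Now $E_iE_i^T=\operatorname{diag}(\mathbf 1_{S_i})\otimes I_{N/b}$. Lemma 3, applied to $F(z)=g(\operatorname{diag}(z)\otimes I_{N/b})$, shows that the output is $g(I)=x^{(n)}$. Appendix E counts the costs.

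For the last assertion, $k^{1/k}\le e^{1/e}<4/e$ gives $k(eb/k)^k\le m^k$. Also $b\ge\max\{k,km/8\}$. ∎

If $b$ does not divide $N$, pad the inputs with zeros. Since the output is exactly $x^{(n)}$, the error guarantee of [1, Theorem 1] carries over unchanged.

### 4.3 CoverLin: assigning each walk to one submatrix

Fix polynomials $p,q$ with $\deg p\le n$ and $\deg q<n$. We compute $p(A)x^{(0)}+q(A)Qy$, which includes $x^{(n)}$ as a special case.

Apply Lemma 4 with $k=n+1$ to obtain $a$, $b$ and sets $S_1,\dots,S_{K_0}$. Split the coordinates into $b$ equal blocks and put $N'=aN/b$. Let $E_i\in\mathbb R^{N\times N'}$ select the blocks of $S_i$ in increasing order.

Block multiplication expands the answer as a sum over words of length at most $n+1$ in the alphabet $[b]$. The *owner* of a word is the least $i$ for which $S_i$ contains all its letters. Every word has an owner.

Identify $S_i$ with $[a]$ in increasing order. For $\alpha=(\alpha_0,\dots,\alpha_t)\in[a]^{t+1}$ with $0\le t\le n$, let $\theta_i(\alpha)$ be $1$ if the corresponding word over $S_i$ has owner $i$, and $0$ otherwise.

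For $a\times a$ block matrices $C,C'$ and block vectors $u,v$, set
$$r_\alpha=C_{\alpha_t\alpha_{t-1}}\cdots C_{\alpha_1\alpha_0}u_{\alpha_0},\qquad s_\alpha=C_{\alpha_t\alpha_{t-1}}\cdots C_{\alpha_2\alpha_1}C'_{\alpha_1\alpha_0}v_{\alpha_0}.$$
For $t=0$, take $r_\alpha=u_{\alpha_0}$, $s_\alpha=0$ and $q[-1]=0$. Given a real table $\theta$, define
$$g(\theta,C,C',u,v)=\sum_{t=0}^n\ \sum_{\alpha\in[a]^{t+1}}\theta(\alpha)\;e_{\alpha_t}\otimes\big(p[t]\,r_\alpha+q[t-1]\,s_\alpha\big).\tag{2}$$
This map has total degree at most $n+2$. Put
$$Z_i=\big(\theta_i,\ E_i^TAE_i,\ E_i^TQE_i,\ E_i^Tx^{(0)},\ E_i^Ty\big).$$
Each word is counted once, by its owner, so
$$p(A)x^{(0)}+q(A)Qy=\sum_iE_i\,g(Z_i).\tag{3}$$

Formula (2) has exponentially many terms. However, extending all words by one letter is a single product of $C$ with a batch of vectors. By Lemma 5, this costs almost the same as one matrix–vector product. Choose $\delta>0$ with $(1+\delta)(a/b)^2<\mu$, and set $W=2a^n$.

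> **Algorithm 2: CoverLin**
>
> 1. **Offline.** Write $Z(\xi_j)=(\theta,C,C',u,v)$. Worker $j$ stores $\theta$, $C'$ and the encoding of $C$ from Lemma 5.
> 2. **Online.** The worker forms $u$ and $v$, and computes all products $C'_{\alpha_1\alpha_0}v_{\alpha_0}$.
> 3. For $t=0,\dots,n-1$, it multiplies $C$ by all vectors $e_{\alpha_t}\otimes r_\alpha$ with $\alpha\in[a]^{t+1}$. For $t\ge1$, the same batch includes all $e_{\alpha_t}\otimes s_\alpha$. The blocks of the results are the vectors of the next level.
> 4. It returns $g(Z(\xi_j))$.
> 5. **Post-processing.** From any $K=(n+2)(K_0-1)+1$ replies, the master interpolates and outputs the right side of (3).

**Theorem 2.** *For all $n\ge1$ and $0<\mu<1$ there is an $N_0$ such that the following holds for $N\ge N_0$ and every $P\ge K$. CoverLin outputs $p(A)x^{(0)}+q(A)Qy$ from any*
$$K\le8(n+2)^2\ln(n+2)\;\mu^{-(n+1)/2}$$
*workers. It has storage fraction $\mu$ for either choice of $\mathcal H$. Each worker performs at most $2(n+1)\mu N^2$ operations and returns at most $N$ numbers.*

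*Proof.* Correctness follows from Lemma 2 and (3). The bound on $K$ follows from Lemma 4 and $1+(n+1)\ln(n+1)\le(n+2)\ln(n+2)$. Appendix E counts the costs. ∎

## 5 The Optimal Threshold of Bounded Families

The following converse is proved in Appendix D.

**Theorem 3.** *Fix either class, and consider a bounded family of one-round codes with storage fraction $\mu$ and threshold $K$. Let $n\ge1$.*

*(i) If the codes output $x^{(n)}$ exactly for all $A$ in the class, then $K\ge\mu^{-\lceil n/2\rceil}$.*

*(ii) If the codes are $\epsilon$-solvers, then $K\ge(1-\epsilon^2\tau^{-2n})\,\mu^{-\lceil n/2\rceil}$.*

For odd $n$, part (i) matches Theorem 2 within a factor $O(n^2\log n)$, uniformly in $\mu$. Part (ii) holds for every $n$ and does not assume that the solver runs an iteration. It yields our main result.

**Theorem 4.** *Fix $\mu,\rho\in(0,1)$ and either class, and put*
$$\gamma=\frac{\log(1/\mu)}{2\log(1/\tau)}.$$
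*Let $0<\epsilon\le\tau/2$.*

*(i) For all sufficiently large $N$ and every $P\ge K$, CoverLin gives an $\epsilon$-solver with storage fraction $\mu$ and threshold*
$$K=O\big(\epsilon^{-\gamma}\log^{\gamma+3}(1/\epsilon)\big).$$
*The implied constant depends only on $\mu$ and $\rho$. For each $P$, these codes form a bounded family.*

*(ii) Every bounded family of one-round $\epsilon$-solvers with storage fraction $\mu$ has*
$$K\ge\tfrac34\sqrt\mu\,(2\epsilon)^{-\gamma}.$$

*Proof.* Note that $\sqrt\mu=\tau^\gamma$.

For (i), take the least $n$ with $\eta_n\le\epsilon$. Then $1\le n=O(\log(1/\epsilon))$, and $\eta_{n-1}>\epsilon$ gives $\tau^{-n}=O(n/\epsilon)$. Apply Theorem 2 with $p=0$ and $q=q_n$. Lemma 1 bounds the error, and $K=O(n^3(n/\epsilon)^\gamma)$.

For (ii), choose $n\ge1$ with $\tau^{n+1}<2\epsilon\le\tau^n$. Theorem 3(ii) gives
$$K\ge\tfrac34\mu^{-n/2}=\tfrac34\sqrt\mu\,\tau^{-\gamma(n+1)}\ge\tfrac34\sqrt\mu\,(2\epsilon)^{-\gamma}.\qquad∎$$

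## 6 Trade-off Between Rounds and Workers

As with MRPolyLin in [1], restarting the solver trades rounds for workers.

**Corollary 1.** *Fix $\mu$, $\rho$, a class and $\ell\ge1$. For small $\epsilon$ and sufficiently large $N$, error $\epsilon$ is attained in $\ell$ rounds with storage fraction $\mu$ and threshold $O(\epsilon^{-\gamma/\ell}\log^{\gamma+3}(1/\epsilon))$ in each round.*

*Proof.* Take $q=q_n$ and $p(z)=1-(1-z)q_n(z)$. Starting from $0$, use CoverLin in each round to apply the map $x\mapsto p(A)x+q(A)Qy$. This map fixes $x^*$. By Lemma 1, $\|p(A)\|\le\|I-A\|\eta_n\le3\eta_n$ and $\|x^*\|\le\eta_0$. It therefore suffices that $\eta_n\le(\epsilon/\eta_0)^{1/\ell}/3$. The threshold is bounded as in Theorem 4(i). ∎

We do not claim that this exponent is optimal for $\ell>1$.

**Comparison of the algorithms:** Table 1 compares the one-round codes at equal storage. PolyLin then does less work per worker, but needs $n^{\Omega(n)}$ times as many workers when $\mu$ is fixed. At equal threshold, Theorem 1 gives the same order of work.

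*Table 1: Computing $x^{(n)}$ in one round with storage fraction $\mu$. All three codes communicate $O(N)$ numbers per worker.*

| Strategy | Threshold | Operations per worker |
|---|---|---|
| PolyLin [1], even $n$ | $\ge(n/\mu)^{n/2}$ | $O(\mu N^2)$ |
| MaskLin, $b=\lceil2k/\mu\rceil$ | $O(n)\,(2e/\mu)^{\lceil n/2\rceil}$ | $O(n\mu N^2)$ |
| CoverLin, large $N$ | $O(n^2\log n)\,\mu^{-(n+1)/2}$ | $\le2(n+1)\mu N^2$ |
| Any bounded family | $\ge\mu^{-\lceil n/2\rceil}$ | unrestricted |

## Appendix A. Proof of Lemma 1

In both classes, $\|w_t(\nu A/\rho)\|\le t+1$ and
$$(I-A)^{-1}=c\sum_{t\ge0}\tau^tw_t(\nu A/\rho).\tag{4}$$
For the general class, this is the Neumann series. For the symmetric class, use $|U_t|\le t+1$ on $[-1,1]$, the generating function $\sum_t\tau^tU_t(z)=(1-2\tau z+\tau^2)^{-1}$, and the relation $2\tau/\rho=1+\tau^2$.

Finally, $c\le2$ and $\sum_{t\ge n}(t+1)\tau^t\le(n+1)\tau^n/(1-\tau)^2$. ∎

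## Appendix B. Proof of Lemma 4

Put $\Lambda=\binom bk/\binom ak\ge1$. A uniformly random $a$-set contains a given $k$-set with probability $1/\Lambda$. After $\lceil\Lambda\ln\binom ak\rceil$ independent choices, the expected number of uncovered $k$-sets is at most $\Lambda$. Fix an outcome with at most this many, and add one $a$-set for each. This gives $K_0\le\Lambda(2+2k\ln k)$.

Since $\prod_{i<k}(1-i/a)\ge1/2$ and $b/a\le(1+k^{-2})/\sqrt\mu$, we have
$$\Lambda\le2(b/a)^k\le2e^{1/k}\mu^{-k/2}\le4\mu^{-k/2}.\qquad∎$$

## Appendix C. Proof of Lemma 5

For $M\times W$ matrices of variables $Z$ and $X$, consider products of a linear form in $Z$ with a linear form in $X$. Let $R(M,W)$ be the least number of such products whose span contains every entry of $ZX^T$. We first recover the bound of [10], using aggregation of products in the spirit of [15].

**Two columns.** Let $M=L^d$, and index the rows by $[L]^d$. We need the entries $z_ix_j+z'_ix'_j$. Regard the pair $(i,j)$ as a word of length $2d$, and call it *degenerate* if a letter repeats. There are at most $2d^2M^2/L$ degenerate pairs. For each of them, take all four products $z_ix_j$, $z_ix'_j$, $z'_ix_j$, $z'_ix'_j$.

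The other words form orbits of size $2d$ under cyclic shifts. Let $(i_s,j_s)$, $s\in[2d]$, be one orbit. For $s\ne t$, the pair $(i_s,j_t)$ is degenerate, because the first half of one shift meets the second half of any other. Take the $2d+1$ products
$$m_0=\Big(\sum_tz_{i_t}\Big)\Big(\sum_tx_{j_t}\Big),\qquad m_s=\Big(z'_{i_s}-\sum_{t\ne s}z_{i_t}\Big)\Big(x'_{j_s}+\sum_{t\ne s}x_{j_t}\Big).$$
Modulo the degenerate products, $m_0+m_s=z_{i_s}x_{j_s}+z'_{i_s}x'_{j_s}$. Hence
$$R(M,2)\le\Big(1+\frac1{2d}+\frac{8d^2}L\Big)M^2 .$$
The factor can be made arbitrarily close to $1$.

**Many columns.** Tensor products of bilinear algorithms give $R(M^s,2^s)\le R(M,2)^s$. Fix $s$ with $2^s\ge W$, and then choose $d$ and $L$ large. After renaming $M$, we get $R(M,W)\le(1+\delta)M^2$.

Since $\operatorname{tr}(Z^TYX)=\sum_{i,j}Y_{ij}(ZX^T)_{ij}$, there are linear forms $\chi_r$ and matrices $\Phi_r,\Theta_r\in\mathbb R^{M\times W}$, for $r\le R(M,W)$, such that
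$$\operatorname{tr}(Z^TYX)=\sum_r\chi_r(Y)\,(\Phi_r,X)\,(\Theta_r,Z).$$
Here $(\cdot,\cdot)$ is the entrywise inner product. Equivalently,
$$YX=\sum_r\chi_r(Y)(\Phi_r,X)\,\Theta_r,\qquad Y^TZ=\sum_r\chi_r(Y)(\Theta_r,Z)\,\Phi_r.\tag{5}$$

**The encoding.** Cut $C$ into $M\times M$ tiles $C_{uv}$ and store all $\chi_r(C_{uv})$. Cut the $N'\times W$ input into $M\times W$ tiles $X_v$. Computing all $(\Phi_r,X_v)$ takes $O(N')$ operations. Computing all sums $\sum_v\chi_r(C_{uv})(\Phi_r,X_v)$ takes at most $2R(M,W)(N'/M)^2$ operations. Combining these sums with the $\Theta_r$ takes $O(N')$ more.

For symmetric $C$, encode only the tiles with $u\le v$. For $u>v$, write $C_{uv}=C_{vu}^T$ and use the second identity in (5). This adds only $O(N')$ operations. ∎

## Appendix D. Proof of Theorem 3

We take $A$ Gaussian and construct a random matrix that is correlated with the answer but almost orthogonal to every contribution. All limits are as $N\to\infty$ with the other parameters fixed.

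### D.1 Gaussian preliminaries

Give $\mathcal H$ the Frobenius inner product. Let $\Gamma$ be a standard Gaussian element of $\mathcal H$, and put $G=\sqrt{\nu/N}\,\Gamma$. For random $N\times N$ matrices, write
$$\langle X,Y\rangle=N^{-1}\,\mathbb E\operatorname{tr}X^TY,\qquad\|X\|_{L^2}^2=\langle X,X\rangle .$$

We use the following known facts.

* **(R1)** $\|G\|\to2$ in probability, and every moment of $\|G\|$ is bounded uniformly in $N$.
* **(R2)** For $\nu=2$, the expected spectral moments of $G$ converge to those of the semicircle law on $[-2,2]$. The $w_t$ are orthonormal for this law.
* **(R3)** For $\nu=1$, fixed $t$ and $\delta>0$, we have $\Pr(\|G^t\|\le t+1+\delta)\to1$.

Facts (R1) and (R2) are classical; see [16]. Fact (R3) is due to Bai and Yin [17].

In both cases,
$$\|w_t(G)\|_{L^2}\to1.\tag{6}$$
For $\nu=2$, this is (R2). For $\nu=1$, expand $\mathbb E\|G^t\|_F^2$ by Wick's formula over two directed walks with common endpoints. Each pairing yields a connected graph with $t$ edges. It contributes $N^{v-t}$, where $v\le t+1$ is the number of vertices. If $v=t+1$, the graph is an oriented tree, so the two walks are the same simple path. Exactly one pairing has this property, which proves (6).

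Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal H$. Thus $\Pi=I$ for $\nu=1$, and $\Pi=(I+\mathsf T)/2$ for $\nu=2$, where $\mathsf T$ is transposition. Operators on $\mathcal H$ are extended by zero on $\mathcal H^\perp$.

Consider the space $\mathbb R^N\otimes(\mathbb R^{N\times N})^{\otimes n}\otimes\mathbb R^N$, with its Euclidean inner product $(\cdot,\cdot)$. Call the $n$ middle factors *slots*. Operators and permutations will act on the slots. Define the path tensor
$$\Psi=\sum_{i_0,\dots,i_n}e_{i_0}\otimes e_{i_0}e_{i_1}^T\otimes\cdots\otimes e_{i_{n-1}}e_{i_n}^T\otimes e_{i_n},\qquad\|\Psi\|^2=N^{n+1}.$$
Contracting every slot of $\Psi$ with $G$ gives $G^n$.

For tensors whose slots lie in $\mathcal H$, define a linear map $\mathcal I_n$ by
$$\mathcal I_n(e_i\otimes V_1\otimes\cdots\otimes V_n\otimes e_j)=\ :\!(V_1,G)\cdots(V_n,G)\!:\ e_ie_j^T .$$
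The colons denote the Wick product, which is the ordinary product minus its $L^2$ projection onto the polynomials of degree below $n$. Wick products of different orders are orthogonal. They also satisfy the following standard identities [18, Chapters 3–4]:
$$\langle\mathcal I_n(S),\mathcal I_n(T)\rangle=\nu^nN^{-n-1}\sum_{\pi\in\mathfrak S_n}(\pi S,T),\tag{7}$$
$$\mathbb E[\mathcal I_n(T)\mid\Pi'G]=\mathcal I_n(\Pi'^{\otimes n}T)\quad\text{for every orthogonal projection }\Pi'\text{ of }\mathcal H.\tag{8}$$

### D.2 Inner products of path tensors

**Lemma 6.** *Let $M_1,\dots,M_n$ be operators of norm at most $1$ on the Euclidean space $\mathbb R^{N\times N}$. Then*
$$|(\pi\Psi,(M_1\otimes\cdots\otimes M_n)\Psi)|\le N^n$$
*if $\pi\ne\mathrm{id}$, and also if $\pi=\mathrm{id}$ and some $M_i=\mathsf T$.*

*Proof.* View each slot as $\mathbb R^N\otimes\mathbb R^N$. The space then has $2n+2$ factors $\mathbb R^N$, which we call *legs*. The tensor $\Psi$ is a product of $n+1$ *bonds* $\sum_ie_i\otimes e_i$, each joining two legs. The same is true after any permutation of the legs.

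A partition of the legs into two sets turns a tensor into a matrix. If the partition cuts $s$ bonds of such a product, the matrix has $N^s$ equal nonzero singular values. Its spectral norm is then $N^{-s/2}\|\Psi\|$. By duality of the spectral and nuclear norms, its inner product with a matrix of rank at most $r$ and Frobenius norm at most $\|\Psi\|$ is, in absolute value, at most
$$\sqrt{r/N^s}\;N^{n+1}.\tag{9}$$

Suppose $\pi\ne\mathrm{id}$. The bonds of $\pi\Psi$ form a path from the first outer leg to the last, which visits the slots in a different order. Choose $t$ such that its first $t$ slots are not $\{1,\dots,t\}$. Put the first outer leg and slots $1,\dots,t$ on one side of the partition. The path crosses the partition an odd number of times and more than once, so $s\ge3$. On the other hand, $\Psi$ has rank $N$ across this partition, and $\bigotimes M_i$ does not increase that rank. Apply (9) with $r=N$.

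Suppose $\pi=\mathrm{id}$ and $M_i=\mathsf T$. Move this transposition to the first argument of the inner product. Partition the legs, in their natural order, between the two legs of slot $i$. The first argument now has two cut bonds, and the second has rank at most $1$. Apply (9) again. ∎

Call a sequence of operators on a tensor power of $\mathcal H$ *simple* if each is a linear combination of tensor products of contractions of $\mathcal H$, and the sum of the absolute coefficients is bounded in $N$. Products and transposes of simple operators are simple.

Let $M,M'$ be simple operators on $\mathcal H^{\otimes n}$. For every $\pi$,
$$(\pi M\Psi,M'\Psi)=(\pi\Psi,(\pi M\pi^{-1})^TM'\Psi),$$
and the operator on the right is simple. By Lemma 6, only the identity permutation contributes to the leading term of (7):
$$\langle\mathcal I_n(M\Psi),\mathcal I_n(M'\Psi)\rangle=\nu^nN^{-n-1}(M\Psi,M'\Psi)+o(1).\tag{10}$$

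Put $h=\lceil n/2\rceil$. For an operator $R$ on $\mathcal H^{\otimes h}$, let $\widehat R$ act as $R$ on the odd slots and as $\Pi$ on each even slot. Write $\overline{\operatorname{tr}}\,R=\operatorname{tr}R/(\dim\mathcal H)^h$.

**Lemma 7.** *For simple operators $R,R'$ on $\mathcal H^{\otimes h}$,*
$$\nu^nN^{-n-1}(\widehat R\Psi,\widehat{R'}\Psi)=\overline{\operatorname{tr}}(R^TR')+o(1).$$

*Proof.* The left side depends linearly on $R^TR'$. It therefore suffices to treat a product of contractions $M_1\otimes M_3\otimes\cdots\otimes M_{2h-1}$ in place of $R^TR'$, with uniform error.

If $\nu=2$, expand $\Pi=(I+\mathsf T)/2$ on the $n-h$ even slots. By Lemma 6, the terms containing $\mathsf T$ contribute $O(1/N)$ after normalization. For either value of $\nu$, what remains is $\nu^{-(n-h)}$ times the inner product with the identity on every even slot.

The $2h$ legs of the odd slots lie on $2h$ different bonds. That inner product therefore equals $N^{n+1-2h}\prod_{i\text{ odd}}\operatorname{tr}M_i$. After normalization we obtain $\prod_{i\text{ odd}}(\nu N^{-2}\operatorname{tr}M_i)$. Since $\dim\mathcal H=(1+O(1/N))N^2/\nu$, the lemma follows. ∎

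Let $X_n=\mathcal I_n(\Pi^{\otimes n}\Psi)$ for each $n\ge1$, and let $X_0=I$. Since $w_n$ is monic, $w_n(G)-X_n$ has degree below $n$, so it is orthogonal to $X_n$. Equation (10) and Lemma 7 give $\|X_n\|_{L^2}\to1$. Together with (6), Pythagoras' theorem yields
$$\|w_n(G)-X_n\|_{L^2}\to0\qquad\text{for every fixed }n.\tag{11}$$

### D.3 Approximation by a sum of local functions

**Lemma 8.** *Fix $K,B,\mu$, an integer $n\ge1$, and a polynomial $f=\sum_tf_tw_t$. For infinitely many $N$, let $\Pi_1,\dots,\Pi_K$ be orthogonal projections of $\mathcal H$ of rank at most $\mu\dim\mathcal H$. Let $F_j$ be a measurable matrix-valued function of $\Pi_jG$ with $\|F_j\|_{L^2}\le B$. Then*
$$\liminf\Big\|f(G)-\sum_jF_j\Big\|_{L^2}^2\ge f_n^2\,\big(1-K\mu^{\lceil n/2\rceil}\big).$$

*Proof.* We may assume that $r_0=1-K\mu^h$ is positive. Fix an integer $d\ge1$, and define
$$\Sigma=\frac1K\sum_j\Pi_j^{\otimes h},\qquad R=(I-\Sigma)^d,\qquad X=\mathcal I_n(\widehat R\Psi).$$
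Here $\Sigma$ and $R$ act on $\mathcal H^{\otimes h}$. The operator $R$ is simple, with coefficient sum at most $2^d$.

We have $0\preceq\Sigma\preceq I$, and the rank of $\Sigma$ is at most $K\mu^h(\dim\mathcal H)^h$. Hence $r=\overline{\operatorname{tr}}\,R$ satisfies $r_0\le r\le1$ and $\overline{\operatorname{tr}}\,R^2\le r$. By (10), (11), Lemma 7 and the orthogonality of different orders,
$$\|X\|_{L^2}^2\le r+o(1),\qquad\langle X,f(G)\rangle=f_n\,r+o(1).\tag{12}$$

Next we bound the part of $X$ visible to worker $j$:
$$\begin{aligned}\|\mathbb E[X\mid\Pi_jG]\|_{L^2}^2&=\nu^nN^{-n-1}\|\Pi_j^{\otimes n}\widehat R\Psi\|^2+o(1)\\&\le\nu^nN^{-n-1}\big\|\widehat{\Pi_j^{\otimes h}R}\,\Psi\big\|^2+o(1)\\&=\overline{\operatorname{tr}}(R\,\Pi_j^{\otimes h}R)+o(1)\\&\le K\,\overline{\operatorname{tr}}\big(\Sigma(I-\Sigma)^{2d}\big)+o(1)\ \le\ \frac K{2d}+o(1).\end{aligned}$$
The first line uses (8) and (10). The second drops the projections $\Pi_j$ on the even slots, and the third is Lemma 7. The last uses $\Pi_j^{\otimes h}\preceq K\Sigma$ and $z(1-z)^{2d}\le1/(2d)$ on $[0,1]$.

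Since $F_j$ is a function of $\Pi_jG$, it follows that $|\langle X,F_j\rangle|\le B\sqrt{K/(2d)}+o(1)$. Cauchy–Schwarz and (12) now give
$$\Big\|f(G)-\sum_jF_j\Big\|_{L^2}\ge\frac{|f_n|\,r-KB\sqrt{K/(2d)}}{\sqrt r}-o(1)\ge|f_n|\sqrt{r_0}-KB\sqrt{\frac K{2dr_0}}-o(1).$$
Let $N\to\infty$, and then let $d\to\infty$. ∎

### D.4 Completing the proof

Fix $0<\rho'<\rho$ and take $A=\rho'G/\nu$. Let $\Omega$ be the event that $A$ lies in the class.

We claim that $\Pr(\Omega)\to1$. For the symmetric class, this is (R1). For the general class, choose $t_0$ with $(t_0+1)(\rho'/\rho)^{t_0}<1$. By (R3), with probability tending to one, $\|A^{t_0}\|\le\rho^{t_0}$ and $\|A^t\|\le(t+1)\rho^t$ for all $t<t_0$. Submultiplicativity extends the second bound to every $t$.

Fix a set $J$ of $K$ workers and put $Q=I$. For $j\in J$, let $\Pi_j$ project onto the span of the linear forms in $A$ stored by worker $j$. Its rank is at most $\mu\dim\mathcal H$.

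**Part (ii).** Let the $i$-th column of $F_j$ be the contribution $z_{J,j}$ on the input $x^{(0)}=0$, $y=e_i$. Replace a column by zero whenever its norm exceeds $B$. This changes nothing on $\Omega$. The matrix $F_j$ is a function of $\Pi_jG$, and $\|F_j\|_F^2\le NB^2$ always.

Fix $s>n$ and put $f(z)=q_s(\rho'z/\nu)$, so that $f(G)=q_s(A)$. On $\Omega$, each column of $f(G)-\sum_jF_j$ has norm at most $\epsilon+\eta_s$, by Lemma 1. The complement of $\Omega$ contributes $o(1)$ to the $L^2$ norm, by (R1), the bound on $F_j$, and Cauchy–Schwarz. Lemma 8 therefore gives
$$(\epsilon+\eta_s)^2\ge f_n^2\,(1-K\mu^h).$$

Let $c'$ and $\tau'$ be the constants of Section 2 for $\rho'$. As $s\to\infty$, we have $\eta_s\to0$ and $f_n\to c'\tau'^n$. For $\nu=1$, this holds because $f_n=\rho'^n$. For $\nu=2$, the polynomial $f$ converges uniformly on $[-2,2]$ to $(1-\rho'z/2)^{-1}$. By (4), this function equals $c'\sum_t\tau'^tw_t(z)$, and the $w_t$ are orthonormal, so the coefficients converge.

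Since $c'\ge1$, we obtain $\epsilon^2\ge\tau'^{2n}(1-K\mu^h)$; this is trivial if the last factor is negative. Letting $\rho'\uparrow\rho$ proves (ii).

**Part (i).** Define $F_j$ in the same way from the inputs $x^{(0)}=e_i$, $y=0$. Take $f(z)=(\rho'z/\nu)^n$, so that $f_n\ne0$. On $\Omega$ we have $\sum_jF_j=f(G)$, and hence $\|f(G)-\sum_jF_j\|_{L^2}\to0$ as above. Lemma 8 forces $K\mu^h\ge1$. ∎

## Appendix E. Complexity Analysis

Scalars that depend only on the code parameters and on the responding set are treated as constants of the algorithm.

**MaskLin.**

*Storage.* Each of the three stored matrices has $kN^2/b$ entries. The matrix $E$ is the Kronecker product of a constant $b\times k$ matrix with $I_{N/b}$.

*Computation.* A worker performs at most $n+1$ products with stored matrices. It also performs at most two products with $E$, each costing $O(kN)$. Since $b\le N$, the total is $O(nkN^2/b)$.

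*Communication.* A worker receives two vectors of length $N$ and returns one.

*Pre- and post-processing.* Encoding takes $O(nN^2)$ operations per worker, as in PolyLin. The output is one linear combination of $K$ replies, which takes $O(KN)$ operations.

**CoverLin.** Here implied constants depend on $n$ and $\mu$. Pad the inputs with zeros to a dimension divisible by $bM$, where $M$ comes from Lemma 5. Then $N'=aN/b+O(1)$.

*Storage.* The encoding of $C$ has at most $(1+\delta)(a/b)^2N^2+O(N)$ entries, which is at most $\mu N^2$ for large $N$. The same bound holds for $C'$. If $A$ is symmetric, so is $C=\sum_i\lambda_i(\xi_j)E_i^TAE_i$. Its encoding then has at most $\mu N(N+1)/2$ entries for large $N$. The table $\theta$ and all working vectors occupy $O(N)$ space.

*Computation.* Step 2 uses each block of $C'$ once and takes $2N'^2+O(N)$ operations. Step 3 has $n$ batches of at most $W$ vectors, each taking $2(1+\delta)N'^2+O(N)$ operations. Step 4 takes $O(N)$. Since $(1+\delta)(a/b)^2<\mu$, the total is at most $2(n+1)\mu N^2$ for large $N$.

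*Communication.* A worker receives two vectors of length $N$ and returns $N'$ numbers. We have $N'\le N$ for large $N$.

*Pre- and post-processing.* Encoding takes $O(N^2)$ operations per worker, and decoding takes $O(N)$.
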